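# Estimating One $f$-Divergence Is as Hard as Estimating the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discriminative methods reduce $f$-divergence estimation to estimating a posterior class probability. We prove a converse for every class of posteriors that contains the constants. Suppose an algorithm estimates one $f$-divergence over the class, with $f$ not affine near $1$, or merely tests whether the two distributions are equal. If it is valid for every marginal distribution of the observations, then it can be turned into a posterior estimator with polynomial overhead in time. At fixed accuracy, $m$ examples become $O(m^{5/2})$. They become $O(m^2)$ if the test ignores small uniform perturbations of a constant posterior, and this exponent is optimal. If the test tolerates a fixed amount of misspecification and running time is disregarded, $O(m\log^6 m)$ examples suffice. For posteriors bounded away from $0$ and $1$, it follows that two-sample testing, estimating the KL divergence, estimating all $f$-divergences and estimating the posterior are equivalent in polynomial time.

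## 1 Introduction

Many statistical tasks require a measure of how far apart two distributions $Q$ and $R$ are. The standard measures are the $f$-divergences $I_f(Q,R)=\int f(dQ/dR)\,dR$, which include the variational, Kullback-Leibler (KL) and Hellinger divergences. Song, Reid, Williamson and Smola [1] regard $Q$ and $R$ as the two classes of a classification problem and write $I_f$ as a weighted integral of Bayes risks (see also [2]). One estimate of the posterior $\eta(x)=P(Y=1\mid X=x)$ then serves for every $f$, and the distribution of $X$ need not be modeled.

Other estimators use partitions [3], variational formulas [4] or spectral calculations [5]. There is reason to expect some of them to do better, since a divergence is one number and a posterior is a function. On finite alphabets the Bayes risk can be estimated from logarithmically fewer examples than are needed to attain it [6]. For isotropic Gaussian observations the saving is quadratic [7]. This leaves a basic question about the approach of [1]: is there a model in which a divergence is easy to estimate although the posterior is not?

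We show that there is none, provided that the model contains the constant posteriors and leaves the distribution of $X$ arbitrary. Our reduction uses only a test of $Q=R$, as a black box. It needs no description of the model, and the posterior estimate it returns need not belong to the model. Table 1 summarizes its cost.

Table 1: Order of the number of examples that suffice for the posterior, given a test that uses $m$ examples. The accuracy, stability and tolerance parameters of Section 2 are fixed. The lower bound holds for one family of models.

| Test | Polynomial overhead in time | No limit on time | Lower bound |
|---|---|---|---|
| Arbitrary | $m^{5/2}$ | $m^2\log^4 m$ | $m^2$ |
| Stable | $m^2$ | $m^2$ | $m^2$ |
| Tolerant | $m^2$ | $m\log^6 m$ | – |

The closest results turn refutation algorithms into learners. Vadhan [8] does this for noise-free Boolean labels. Kothari and Livni [9] do it for agnostic learning, with cubic sample overhead, but their refuter must detect correlation with the class under arbitrary labelings. A divergence estimator promises less. Its guarantee covers noisy labels drawn from the model, and may be lost once examples are reweighted according to their labels.

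Our proof builds on three known ideas. One is the hybrid argument of Yao [10]. Another is the passage from a test to a betting strategy, which goes back to Ville [11] and is related to the logarithmic-loss arguments of [12]. The third is boosting on the level sets of a predictor [13, 14, 15], where a weak predictor is assumed to be available. The result for tolerant tests extends to arbitrary models a phenomenon known for discrete distributions [16, 17], and is related to the lower bounds of [18] for testing Boolean classes. It uses moment matching [16, 19] and the halving argument of [20].

Section 2 relates divergences to tests and states the main theorem. Section 3 gives the algorithm and Section 4 analyzes it. We then treat tolerant tests (Section 5) and dependence (Section 6). Proofs are in the Appendix.

## 2 Relation between $f$-Divergences and Tests

**Models** Examples $(X,Y)\in\mathcal X\times\{0,1\}$ are drawn independently from a law $P$ with marginal $P_X$, posterior $\eta$ and prior $\pi=\mathbb E\,\eta(X)$. The class-conditional distributions are $Q=P(\cdot\mid Y=1)$ and $R=P(\cdot\mid Y=0)$.

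Fix $\eta_0\in[0,\frac12)$. All posteriors in this paper take values in $I=[\eta_0,1-\eta_0]$, and $\eta_0=0$ is allowed unless we say otherwise. A *model* is a set $H$ of posteriors that contains all constants in $I$. **Every guarantee over $H$ is required to hold for every marginal $P_X$.**

The usual density-ratio models fit this description. Suppose $dQ/dR\propto e^h$, where $h$ lies in a class containing $0$ and $R$ is arbitrary. Then $H$ consists of the $I$-valued posteriors with log-odds $h+b$, $b\in\mathbb R$. For $\eta_0>0$, an algorithm that takes $m$ points from each of $Q$ and $R$ can be run on $O(m/\eta_0)$ labeled examples, with a small constant probability of running short.

Throughout, $0<\epsilon\le1/20$, logarithms are natural, and $C$ denotes a sufficiently large universal constant that may change between statements. Real arithmetic has unit cost.

**Tests** The *spread* of $P$ is $s(P)=\mathbb E|\eta(X)-\pi|$. An *$(m,\epsilon)$-test* for $H$ is a randomized algorithm that reads $m$ examples and outputs $1$

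- with probability at most $1/4$ if $\eta$ is constant, that is, if $Q=R$;
- with probability at least $3/4$ if $\eta\in H$ and $s(P)\ge\epsilon$.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $\kappa_f(\epsilon)=f(1+2\epsilon)+f(1-2\epsilon)$. This is positive for all $\epsilon$ unless $f$ is affine near $1$. It equals $4\epsilon$ for the variational divergence and is at least $4\epsilon^2$ for KL.

**Lemma 1** *If an algorithm uses $m$ examples and estimates $I_f(Q,R)$ over $H$ with error less than $\kappa_f(\epsilon)/2$, with probability at least $3/4$, then thresholding it gives an $(m,\epsilon)$-test.*

**Stability and Tolerance** A test is *$w$-stable* if it outputs $1$ with probability at most $1/3$ whenever $\arcsin\sqrt{\eta(X)}$ lies almost surely in an interval of length $w$. Such a posterior varies by at most $w$, and it need not belong to $H$. Some stability comes for free.

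**Lemma 2** *Every $(m,\epsilon)$-test is $w$-stable for $w\le1/(12\sqrt m)$.*

A test is *$\tau$-tolerant*, where $0<\tau\le\epsilon$, if it outputs $1$

- with probability at most $1/4$ if $\mathbb E|\eta(X)-p|\le\tau$ for a constant $p$;
- with probability at least $3/4$ if $s(P)\ge\epsilon$ and $\mathbb E|\eta(X)-h(X)|\le\tau$ for some $h\in H$.

A $\tau$-tolerant test is $\tau$-stable.

When $\eta_0>0$ we have

$$I_f(Q,R)=\mathbb E\,\psi_f(\eta(X),\pi),\qquad \psi_f(z,p)=\frac{1-z}{1-p}\,f\!\left(\frac{z(1-p)}{(1-z)p}\right).\tag{1}$$

The function $\psi_f$ is Lipschitz on $I^2$, with constant $L_f$ for the $\ell_1$ distance. Hence an estimator of $I_f$ that keeps error below $\kappa_f(\epsilon)/4$ within $L_1$ distance $\tau$ of the model gives a tolerant test, provided $8L_f\tau\le\kappa_f(\epsilon)$.

**From Tests to Posteriors** Our main result is the following. Put

$$M=\lceil C(m+\epsilon^{-2})\log(1/\epsilon)\rceil .$$

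**Theorem 3** *Let $T$ be a $w$-stable $(m,\epsilon)$-test for $H$, with $w\le\epsilon$. For every $P$ with $\eta\in H$, Algorithm 1 draws $O(M^2/(\epsilon^2w))$ examples and returns a function $\hat\eta$ with*

$$\mathbb E\int|\hat\eta-\eta|\,dP_X\le14\epsilon .$$

*Training the function and evaluating it at a point each take a number of operations and calls to $T$ that is polynomial in $M/w$. In particular, every $(m,\epsilon)$-test yields such an estimate from $O(M^{5/2}/\epsilon^2)$ examples.*

## 3 Posterior Estimation from a Test

The algorithm repeatedly asks whether the test can tell real labels from labels simulated with the current estimate. If it can, its answers are used to improve the estimate. Set

$$J=\lceil2/w\rceil,\qquad B=\lceil4MJ/\epsilon\rceil,\qquad r=\lceil M/\epsilon\rceil,\qquad N=\lceil3M/\epsilon\rceil .$$

---

**Algorithm 1** Posterior Estimation from a Test

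Start with $g_0\equiv\frac12$. For $t=0,\dots,N-1$:

1. Divide $\mathcal X$ into $J$ cells according to the value of $g_t$. Draw $B$ new examples and sort them into the cells.
2. In every cell that received at least $M$ examples, use the test to define scores $\hat V^0(x)$ and $\hat V^1(x)$.
3. On those cells, multiply the odds of $g_t(x)$ by $(1+\hat V^1(x))/(1+\hat V^0(x))$ and clip the result to $I$. This is $g_{t+1}(x)$. On the other cells, $g_{t+1}=g_t$.

Return $\hat\eta=N^{-1}\sum_{t<N}g_t$.

---

**Step 1** Write $g=g_t$. Split the range of $\arcsin$ on $[0,1]$ into $J$ equal intervals, each shorter than $w$. The cells are their preimages under $\arcsin\sqrt g$.

Conditioning on a cell changes only the marginal. The real labels therefore still follow a posterior in $H$, while labels simulated from $g$ follow a nearly constant posterior. Both guarantees of $T$ are available in every cell.

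**Step 2** Define a test $T_g$ on $M$ examples $(x_i,y_i)$. It runs $T$ on $\Theta(\log(1/\epsilon))$ disjoint blocks of $m$ examples. It outputs $1$ if a majority of these runs do, or if

$$\Big|\frac1M\sum_{i=1}^M\big(y_i-g(x_i)\big)\Big|>\epsilon .$$

Take the first $M$ examples of the cell, and choose $k$ uniformly from $\{1,\dots,M\}$. For a point $x$ in the cell and $y\in\{0,1\}$, form the hybrid sample

$$(x_1,y_1),\dots,(x_{k-1},y_{k-1}),\ (x,y),\ (x_{k+1},\tilde y_{k+1}),\dots,(x_M,\tilde y_M),\tag{2}$$

where the $\tilde y_i$ are independent Bernoulli$(g(x_i))$ variables. Let $\hat V^y(x)$ be the average output of $T_g$ on (2), over $r$ independent draws of $\tilde y$ and of the coins of $T_g$. These draws are made once and stored, so $\hat V^y$ is a fixed function of $x$.

**Step 3** Put $\hat V=g\hat V^1+(1-g)\hat V^0$. Before clipping, the update multiplies the predicted probability of label $y$ by

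$$\frac{1+\hat V^y(x)}{1+\hat V(x)}.\tag{3}$$

It thus favors the label that makes the sample look more real to the test.

**Recovering All $f$-Divergences** Let $\eta_0>0$. Draw $n=\lceil\epsilon^{-2}\rceil$ further examples, let $\hat\pi$ be their label frequency clipped to $I$, and put $\hat I_f=n^{-1}\sum_i\psi_f(\hat\eta(x_i),\hat\pi)$. This is the plug-in step of [1], written for an arbitrary prior.

**Corollary 4** *Let $\eta_0>0$.*

*(a) Under the assumptions of Theorem 3, $\mathbb E\sup_f|\hat I_f-I_f|/L_f\le15\epsilon$.*

*(b) Let $(H_d)$ be a sequence of models with the same $\eta_0$. Let $f_0$ satisfy $\kappa_{f_0}(\epsilon)\ge c\epsilon^a$ for some $c,a>0$, as the variational, KL and Hellinger divergences do. If one of the following tasks can be done over $H_d$, to every accuracy $\epsilon$, in time polynomial in $d/\epsilon$, then all of them can:*

1. *testing whether $Q=R$;*
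2. *estimating $I_{f_0}$;*
3. *estimating all $I_f$ in one run, each with error $\epsilon L_f$;*
4. *estimating $\eta$ in expected $L_1(P_X)$ error.*

Any hardness result for learning the posterior in such a model, including results that allow arbitrary output hypotheses, is therefore a hardness result for every estimator of the KL divergence.

## 4 Analysis of the Algorithm

We measure progress by the logarithmic loss

$$\mathcal L(g)=-\mathbb E\big[Y\log g(X)+(1-Y)\log(1-g(X))\big].$$

Fix a round and condition on all earlier rounds. For a cell $A$ of positive probability, let $P_A$ be $P$ conditioned on $X\in A$. Call $A$ *bad* if $\mathbb E_{P_A}|\eta-g|\ge4\epsilon$. The next three lemmas show that the test recognizes bad cells, that this lowers the loss in those cells, and that the other cells do little harm.

**Lemma 5** *Draw $M$ examples from $P_A$. If their labels are replaced by labels simulated from $g$, then $T_g$ outputs $1$ with probability at most $\epsilon$. If the labels are kept and $A$ is bad, then $T_g$ outputs $1$ with probability at least $3/4$.*

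**Lemma 6** *Given that $A$ is updated, the expected decrease of the logarithmic loss under $P_A$ is at least $\big(\frac12\mathbf 1[A\text{ is bad}]-2\epsilon\big)/M$.*

**Lemma 7** *With $e_t=\int|g_t-\eta|\,dP_X$, the conditional expectation of $\mathcal L(g_t)-\mathcal L(g_{t+1})$ is at least $(e_t-13\epsilon)/(4M)$.*

Theorem 3 follows by summing over rounds. Lemma 6 is what determines the exponent. It extracts a gain of order $1/M$ from only $M$ examples, and no validation sample is needed to select a good value of $k$.

**Optimality** For stable tests, the dependence on $m$ cannot be improved, even with unlimited time.

**Proposition 8** *Let $\eta_0\le\frac14$ and $\mathcal X=\{1,\dots,d\}$. Let $H$ consist of the constants and all functions into $\{\frac14,\frac34\}$. Then $H$ has an $(\epsilon/8)$-stable test with $m=O(\sqrt d/\epsilon^2)$. Every posterior estimator with expected $L_1$ error below $1/8$ needs more than $d/2$ examples.*

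For arbitrary tests, we do not know whether the exponent $5/2$ can be lowered to $2$ in polynomial time. We have not optimized the powers of $\epsilon$.

The assumption of an arbitrary marginal cannot simply be dropped. Suppose $\eta=\frac34$ on one part of $\mathcal X$, and $\eta$ is any function into $[\frac14,\frac12]$ on the remaining, infinite part. If both parts are known to have probability $\frac12$, then a constant number of examples detects $Q\ne R$. The posterior nevertheless cannot be learned.

## 5 Extension to Tolerant Tests

We now disregard running time. The quadratic saving in Proposition 8 then turns out to be the largest possible, up to logarithms. It also disappears, in every model, once the test must tolerate misspecification. In this section we make the usual measurability assumptions on $H$. Countability is enough.

**Theorem 9** *The posterior can be estimated over $H$ with expected $L_1(P_X)$ error at most $17\epsilon$*

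*(a) from $O(\epsilon^{-3}M_1^2\log^4M_1)$ examples, where $M_1=m+\epsilon^{-1}$, if $H$ has an $(m,\epsilon)$-test;*

*(b) from $O(\epsilon^{-3}M_2\log^6M_2)$ examples, where $M_2=(m+\tau^{-2})/\tau$, if $H$ has a $\tau$-tolerant $(m,\epsilon)$-test.*

Part (a) is a birthday argument, and part (b) is the main point. Both pass through the fat-shattering dimension $\mathrm{fat}(\alpha)$ of $H$ [21]. This is the largest number of points $x_i$ that admit levels $r_i$ such that every choice between $h(x_i)\le r_i-\alpha$ and $h(x_i)\ge r_i+\alpha$ is realized by some $h\in H$.

An *$s$-cube* consists of distinct points $x_1,\dots,x_s$ and numbers $z,p_i,q_i\in I$ with $p_i\le z-2\epsilon$ and $q_i\ge z+2\epsilon$. We require that every vector in $\prod_i\{p_i,q_i\}$ is within $1/s$, in each coordinate, of the values of some member of $H$ at these points.

**Lemma 10** *If $s\ge2$ and $\mathrm{fat}(4\epsilon)\ge C\epsilon^{-1}s\log^2s$, then $H$ has an $s$-cube.*

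**Lemma 11** *If $H$ has an $(m,\epsilon)$-test, it has no $s$-cube with $s=\lceil CM_1^2\rceil$. If the test is $\tau$-tolerant, it has none with $s=\lceil CM_2\log^2M_2\rceil$.*

**Lemma 12** *If $\mathrm{fat}(4\epsilon)\le d$ with $d\ge1$, then $O(d\epsilon^{-2}\log^2(d/\epsilon))$ examples suffice for expected $L_1(P_X)$ error $17\epsilon$.*

## 6 Estimation of Dependence

The same conclusion holds for the dependence between $X$ and a label $Y\in\{1,\dots,K\}$. Consider the laws with

$$P(Y=j\mid x)\propto b_je^{h_j(x)} .$$

Here $(h_1,\dots,h_K)$ lies in a given class that contains $0$, while the weights $b_j\ge0$ and the marginal are arbitrary.

**Corollary 13** *Suppose the mutual information between $X$ and $Y$ can be estimated over these laws from $m$ examples, with error less than $\epsilon^2$ and probability at least $3/4$. Consider any such law whose class probabilities are all at least $\eta_0>0$ at every $x$. Its posterior vector can be estimated with $\mathbb E\int\|\hat\eta-\eta\|_1\,dP_X\le14K\epsilon/\eta_0^3$. This takes an expected $O(KM^{5/2}/(\epsilon^2\eta_0))$ examples and polynomial overhead in time.*

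## Appendix

**Proof of Lemma 1** This is a standard inequality of Pinsker type. Suppose $s(P)\ge\epsilon$. Then

$$v:=\sup_A\big(Q(A)-R(A)\big)=\frac{s(P)}{2\pi(1-\pi)}\ge2\epsilon .$$

Subtracting a supporting line at $1$ changes neither $I_f$ nor $\kappa_f$, so assume $f\ge0$. Let $A$ attain the supremum and put $a=R(A)$. Data processing and convexity give

$$I_f\ge af\Big(1+\frac va\Big)+(1-a)f\Big(1-\frac v{1-a}\Big)\ge f(1+v)+f(1-v)\ge\kappa_f(\epsilon),$$

with the usual limits at the endpoints. For a constant posterior, $I_f=0$. Threshold the estimate at $\kappa_f(\epsilon)/2$. ∎

**Proof of Lemma 2** Choose $p\in I$ such that $\theta=\arcsin\sqrt p$ is almost surely within $w$ of $\theta(X)=\arcsin\sqrt{\eta(X)}$. The Hellinger affinity between $P$ and the law with the same marginal and posterior $p$ is $\mathbb E\cos(\theta(X)-\theta)\ge\cos w$. The total variation distance between their $m$-fold products is therefore at most

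$$\sqrt{1-\cos^{2m}w}\le w\sqrt m\le1/12 .$$

Finally, $\frac14+\frac1{12}=\frac13$. ∎

**Proof of Lemma 5** Choose the number of blocks so that a majority vote reduces an error probability of $1/3$ to $\epsilon/2$. Choose $C$ so that the blocks fit and $2e^{-M\epsilon^2/2}\le\epsilon/2$.

With simulated labels the posterior is $g$, and $\arcsin\sqrt g$ lies in an interval of length $w$ on $A$. By stability, the majority outputs $1$ with probability at most $\epsilon/2$. The variables $y_i-g(x_i)$ have mean zero, so Hoeffding's inequality bounds the probability of the second condition by $\epsilon/2$.

Now keep the real labels and let $A$ be bad. Write $\bar\eta$ and $\bar g$ for the means of $\eta$ and $g$ under $P_A$. Since $g$ varies by at most $w\le\epsilon$ on $A$,

$$4\epsilon\le\mathbb E_{P_A}|\eta-g|\le s(P_A)+|\bar\eta-\bar g|+\epsilon .$$

Thus $s(P_A)\ge\epsilon$ or $|\bar\eta-\bar g|\ge2\epsilon$. In the first case the guarantee of $T$ applies, because $P_A$ has posterior $\eta\in H$. In the second case Hoeffding's inequality applies. Either way, $T_g$ outputs $1$ with probability at least $1-\epsilon/2$. ∎

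**Proof of Lemma 6** Given that $A$ is updated, its first $M$ examples are independent draws from $P_A$. Clipping cannot increase the loss, because $\eta(x)\in I$ and the conditional loss is convex with its minimum at $\eta(x)$. By (3), it suffices to bound the expectation of

$$\log(1+\hat V^y(x))-\log(1+\hat V(x))$$

for a new example $(x,y)\sim P_A$.

Condition on $k$, the stored examples and $(x,y)$. Let $V^0,V^1,V$ be the expectations of $\hat V^0(x),\hat V^1(x),\hat V(x)$ over the simulations. For $u,v\ge0$,

$$\log(1+u)\ge\log(1+v)+\frac{u-v}{1+v}-\frac{(u-v)^2}2 .$$

The variance of $\hat V^y(x)$ is at most $1/(4r)$. Apply this inequality to the first logarithm and Jensen's inequality to the second. The conditional expected decrease is at least

$$\log(1+V^y)-\log(1+V)-\frac1{8r}.\tag{4}$$

For a sample $(x_i,y_i)_{i\le M}$ from $P_A$, let $W_j$ be the probability that $T_g$ outputs $1$ when the first $j$ labels are kept and the others are simulated from $g$. Placing $(x,y)$ in position $k$ of the stored examples produces exactly such a sample. For that sample,

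$$V^y=W_k,\qquad V=g(x)V^1+(1-g(x))V^0=W_{k-1}.$$

The expectation of (4) over $k$ and the sample therefore telescopes to

$$\frac1M\,\mathbb E\big[\log(1+W_M)-\log(1+W_0)\big]-\frac1{8r}.$$

On $[0,1]$ we have $u\log2\le\log(1+u)\le u$. Lemma 5 gives $\mathbb EW_0\le\epsilon$, and $\mathbb EW_M\ge3/4$ when $A$ is bad. The claim follows from $\frac34\log2>\frac12$ and $1/(8r)\le\epsilon/M$. ∎

**Proof of Lemma 7** Call a cell *heavy* if its probability is at least $\epsilon/J$. The number of examples in a heavy cell is binomial with mean at least $4M$. By Chebyshev's inequality, the cell is updated with probability at least $1/2$.

Let $\beta$ be the total probability of the cells that are both heavy and bad. Summing Lemma 6 over cells gives an expected decrease of at least $(\beta/4-2\epsilon)/M$.

The cells that are not heavy have total probability at most $\epsilon$. The cells that are not bad contribute at most $4\epsilon$ to $e_t$. Hence $e_t\le5\epsilon+\beta$, and the claim follows. ∎

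**Proof of Theorem 3** The loss starts at $\log2$ and is nonnegative. It stays finite because each round changes the log-odds by at most $\log2$. Summing Lemma 7 and using convexity,

$$\mathbb E\int|\hat\eta-\eta|\,dP_X\le\frac1N\sum_{t<N}\mathbb E\,e_t\le13\epsilon+\frac{4M\log2}N\le14\epsilon .$$

The number of examples is $NB=O(M^2/(\epsilon^2w))$.

Computing $g_{t+1}(x)$ from $g_t(x)$ takes at most $2r$ runs of $T_g$, since the values of $g_t$ at the stored examples are already known. One evaluation of $\hat\eta$ therefore takes at most $2Nr$ runs. Training needs at most one evaluation per example, together with the simulated labels. All these costs are polynomial in $M/w$.

For the last assertion, Lemma 2 allows $w=\min\{\epsilon,1/(12\sqrt m)\}$, for which $1/w=O(\sqrt M)$. ∎

**Proof of Corollary 4** By (1), for every $f$,

$$|\hat I_f-I_f|\le L_f\Big(\int|\hat\eta-\eta|\,dP_X+|\hat\pi-\pi|+D\Big).$$

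Here $D$ is the Wasserstein distance between the law of $\hat\eta(X)$ and its empirical law on the $n$ new points. It equals the $L_1$ distance between two distribution functions on $[0,1]$, so $\mathbb ED\le1/(2\sqrt n)$. The same bound holds for $\mathbb E|\hat\pi-\pi|$. This proves (a).

The same calculation, with Markov's inequality, shows that task 4 solves task 3. Task 3 includes task 2. Task 2 solves task 1 by Lemma 1, and task 1 solves task 4 by Theorem 3. Each step changes the accuracy and the running time polynomially. ∎

**Proof of Proposition 8** Let $a(u)=u^2+(1-u)^2$, which is $2$-Lipschitz on $[0,1]$. Under any marginal, a block of $\lceil3\sqrt d\rceil+1$ examples contains a repeated point with probability at least $1/2$.

Take $O(\epsilon^{-2})$ blocks. In each block that has a repetition, select one repeated pair without looking at the labels. Given the points, the two labels of a pair at $x$ agree with probability $a(\eta(x))$. Let $\hat a$ be the fraction of agreeing pairs and $\hat\pi$ the overall label frequency. With probability at least $3/4$, $\hat a$ is within $\epsilon/32$ of its conditional mean and $\hat\pi$ is within $\epsilon/32$ of $\pi$.

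If $\eta$ takes the value $\frac34$ with probability $q$ and $\frac14$ otherwise, then

$$a(\eta)\equiv\tfrac58,\qquad s(P)=q(1-q),\qquad a(\pi)=\tfrac58-\tfrac12s(P).$$

If instead $\eta$ varies by at most $\epsilon/8$, then $|a(\eta(x))-a(\pi)|\le\epsilon/4$ almost surely. Outputting $1$ when $\hat a-a(\hat\pi)\ge3\epsilon/8$ is therefore an $(\epsilon/8)$-stable test.

For the lower bound, take the uniform marginal and a uniformly random $\eta\in\{\frac14,\frac34\}^d$. After at most $d/2$ examples, at least half of the points are unseen. The expected error at each of them is at least $1/4$. ∎

**Proof of Lemma 10** Sort the shattering levels $r_i$ into at most $1/(2\epsilon)$ intervals of length $4\epsilon$. One interval, with midpoint $z$, contains $D=\lceil C's\log^2s\rceil$ of them, where $C'$ is as large as we wish. On the corresponding points, each $\sigma\in\{0,1\}^D$ has a function $h_\sigma\in H$ with $h_\sigma(x_i)\le z-2\epsilon$ when $\sigma_i=0$ and $h_\sigma(x_i)\ge z+2\epsilon$ when $\sigma_i=1$.

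Encode $h_\sigma$ as the word whose $i$th letter is $(\sigma_i,\lfloor s\,h_\sigma(x_i)\rfloor)$. Call a letter *low* or *high* according to its first entry. A *box* in a set $U$ of words is a set of positions, with one low and one high letter at each, such that all combinations of these letters occur in $U$. Let $\omega(U)$ count the boxes, including the empty box when $U$ is nonempty.

A box on $s$ positions gives an $s$-cube, by representing each letter by a value $h_\sigma(x_i)$ that it encodes. Suppose there is no such box. Then $\omega(U)\le\Omega:=(1+D(s+1)^2)^s$ for all $U$.

Fix a position $i$, and let $U_a$ be the words of $U$ with letter $a$ there. For a low letter $a$ and a high letter $b$,

$$\omega(U_a)+\omega(U_b)\le\omega(U).$$

Indeed, a box of $U_a$ or $U_b$ is a box of $U$ that avoids $i$. A box of both also extends to a box of $U$ that uses $i$. Consequently, the letters with $\omega(U_a)>\omega(U)/2$ are all low or all high.

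Now scan a word from left to right, starting with $U$ equal to the set of all $2^D$ words. At each position, predict the side on which those letters lie, or predict low if there are none. After a mistake, record the position and the actual letter $a$, and replace $U$ by $U_a$.

The word stays in $U$ and each mistake at least halves $\omega(U)$. There are therefore at most $\log_2\Omega$ mistakes. The record determines $\sigma$, so

$$2^D\le(1+2D(s+1))^{\log_2\Omega}.$$

This gives $D=O(s\log^2(Ds))$, which is false for large $C'$. ∎

**Proof of Lemma 11** Suppose there is an $s$-cube. Let $Z_i\in\{p_i,q_i\}$ be independent with mean $z$. Then

$$\mathbb E|Z_i-z|=\frac{2(z-p_i)(q_i-z)}{q_i-p_i}\ge2\epsilon.\tag{5}$$

*Arbitrary tests.* Use the uniform marginal on the cube, and a posterior in $H$ within $1/s$ of $(Z_i)$. Its spread is at least

$$\frac1s\sum_i|Z_i-z|-\Big|\frac1s\sum_i(Z_i-z)\Big|-\frac2s .$$

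By (5) and Chebyshev's inequality, this is at least $\epsilon$ with probability $0.9$ when $C$ is large. The test therefore outputs $1$ with overall probability at least $0.9\cdot\frac34$.

Replacing the posterior by $(Z_i)$ changes the law of the sample by at most $m/s$ in total variation. After this replacement, labels at distinct points are independent Bernoulli$(z)$ variables. The sample is thus within total variation $m/s+m^2/s\le0.1$ of a sample with constant posterior $z$. This contradicts the bound $1/4$.

*Tolerant tests.* We use an uneven marginal to hide the repeated points. Put

$$k=\lceil C_1\log s\rceil,\qquad \mathcal J=[k^{-2},1],\qquad \lambda_0=\frac{\tau}{90k^2},$$

where the universal constant $C_1$ ensures $k\ge2$ and $\sum_{j>k}2^j/j!\le1/(20s)$.

By the extremal property of Chebyshev polynomials, every polynomial $u$ of degree at most $k$ satisfies

$$|u(\lambda_0)|\le\Big(\frac{k+1}{k-1}\Big)^k\max_{\mathcal J}|u|\le9\max_{\mathcal J}|u| .$$

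The Hahn–Banach and Riesz theorems give a signed measure $\rho$ on $\mathcal J$, of norm at most $9$, with $\int u\,d\rho=u(\lambda_0)$ for all such $u$. Let $\nu$ be the measure $\lambda^{-2}(\delta_{\lambda_0}-\rho)(d\lambda)$, normalized so that $|\nu|$ is a probability. Then

$$\int\lambda^j\,d\nu=0\qquad(2\le j\le k).\tag{6}$$

Before normalization, $\lambda_0$ contributes $\lambda_0^{-1}$ to $\int\lambda\,d|\nu|$, while $\mathcal J$ contributes at most $9k^2$. The total mass before normalization is at most $\lambda_0^{-2}+9k^4\le2\lambda_0^{-2}$. Hence, for $\lambda\sim|\nu|$,

$$\mathbb E\,\lambda\ge\lambda_0/2,\qquad \mathbb E\big[\lambda\mathbf 1_{\mathcal J}(\lambda)\big]\le\frac\tau{10}\,\mathbb E\,\lambda.\tag{7}$$

Put $\mu=s\,\mathbb E\lambda$. By taking $C$ large in the definition of $s$, we can make $\mu$ exceed any fixed multiple of $m+\tau^{-2}$.

Draw $\lambda_1,\dots,\lambda_s$ independently from $|\nu|$, and independently of the $Z_i$. Give $x_i$ probability $\lambda_i/\Lambda$, where $\Lambda=\sum_i\lambda_i$. Define two random posteriors:

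- In world 1, $\eta(x_i)=Z_i$ if $\nu$ is positive at $\lambda_i$, and $\eta(x_i)=z$ otherwise.
- In world 0, $\eta(x_i)=Z_i$ if $\nu$ is negative at $\lambda_i$, and $\eta(x_i)=z$ otherwise.

Draw a Poisson$(\Lambda)$ number of examples. We first show that the two worlds are almost indistinguishable.

Given $\lambda_i=\lambda$ and $\eta(x_i)=v$, the two label counts at $x_i$ have law

$$F(\lambda,v)(a,b)=e^{-\lambda}\frac{(\lambda v)^a(\lambda(1-v))^b}{a!\,b!}.$$Expand $F(\lambda,v)=\sum_j\lambda^jF_j(v)$. Then $\|F_j(v)\|_1\le2^j/j!$, and $F_0,F_1$ are affine in $v$. The difference between the laws of the counts at $x_i$ in the two worlds is

$$\sum_j\big(\mathbb EF_j(Z_i)-F_j(z)\big)\int\lambda^j\,d\nu .$$

The terms $j=0,1$ vanish because $\mathbb EZ_i=z$, and the terms $2\le j\le k$ vanish by (6). The counts at different points are independent. The total variation distance between the two samples is therefore at most $s\sum_{j>k}2^j/j!\le1/20$.

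Next we show that the test separates the worlds. Each of the sums

$$\Lambda,\qquad \sum_i\lambda_i\mathbf 1_{\mathcal J}(\lambda_i),\qquad \sum_i\lambda_i|\eta(x_i)-z|,\qquad \sum_i\lambda_i(\eta(x_i)-z)$$

has variance at most $\mu$, because $\lambda_i\le1$. In either world, with probability at least $0.95$, all four are within $\tau\mu/20$ of their means and at least $m$ examples are drawn. On this event, (7) shows that the points with $\lambda_i\in\mathcal J$ have total probability at most $\tau/2$. All other points have $\lambda_i=\lambda_0$, where $\nu$ is positive.

In world 0 it follows that $\mathbb E|\eta(X)-z|\le\tau$. In world 1, the posterior is within $\tau/2+1/s\le\tau$ in $L_1$ of a member of $H$. By (5) and (7), its spread is at least

$$\frac{2\epsilon(1-\tau/10)-\tau/10}{1+\tau/20}\ge\epsilon .$$

Run the test on the first $m$ examples, and output $0$ if there are fewer. The output is $1$ with probability at least $0.7$ in world 1 and at most $0.3$ in world 0. This contradicts the total variation bound. ∎

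**Proof of Lemma 12** We use two published facts.

- On any $n$ points, $H$ has a uniform $16\epsilon$-cover of size $S$ with $\log S=O(d\log^2(n/\epsilon))$ [21].
- For squared loss on $[0,1]$, exponential weighting of $S$ experts has cumulative regret at most $2\log S$ [22, Section 3.3].

Given $n-1$ examples and a new point $X$, insert $X$ at a uniformly random position $t$ among them. Form the cover on the resulting $n$ points, and predict at position $t$ by exponential weighting of the earlier labels. The $n$ points are independent draws from $P_X$, independent of $t$.

Conditionally on these points, compare with a cover element within $16\epsilon$ of $\eta$. The label variances cancel in the expected regret, so

$$\mathbb E\big(\hat\eta(X)-\eta(X)\big)^2\le(16\epsilon)^2+\frac{2\log S}n .$$

For the stated $n$ this is at most $(17\epsilon)^2$. The Cauchy–Schwarz inequality gives the $L_1$ bound. ∎

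**Proof of Theorem 9** Lemmas 10 and 11 bound $\mathrm{fat}(4\epsilon)$ by $O(\epsilon^{-1}M_1^2\log^2M_1)$ in case (a), and by $O(\epsilon^{-1}M_2\log^4M_2)$ in case (b). Apply Lemma 12. ∎

**Proof of Corollary 13** Fix $j\ge2$ and keep only the examples with $Y\in\{1,j\}$. This amounts to setting the other weights to zero and changing the marginal, so the law stays in the model. Each retained example costs at most $1/(2\eta_0)$ draws on average.

For binary labels, Pinsker's inequality bounds the mutual information below by $2s(P)^2$. Thresholding the estimator at $\epsilon^2$ is therefore an $(m,\epsilon)$-test for these binary laws.

Theorem 3 now estimates $\rho_j=\eta_j/(\eta_1+\eta_j)\in I$ with expected error $14\epsilon$ under the restricted marginal. That marginal has density at least $2\eta_0$ with respect to $P_X$, so the expected $L_1(P_X)$ error is at most $7\epsilon/\eta_0$.

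Put $o_1=1$ and $o_j=\rho_j/(1-\rho_j)$, so that $\eta=o/\|o\|_1$. Define $\hat o$ and $\hat\eta$ in the same way from the estimates. The odds are $\eta_0^{-2}$-Lipschitz on $I$, and $\|\hat\eta-\eta\|_1\le2\|\hat o-o\|_1$ because $\|o\|_1\ge1$. Summing over $j$ gives the stated bound. ∎
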